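\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}

\title{Optimal and adaptive geometric outlier detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An outlyingness score should rank outliers above all regular observations. We determine how close to the data the outliers may be for this to remain possible. Let $n$ observations have a density bounded away from zero and infinity on an unknown compact $d$-dimensional manifold in $\R^k$, $k>d$, and let an adversary add up to $s$ points, $2\le s\le n/20$. For $C^\beta$ manifolds without boundary, $\beta\ge2$, the minimax separation distance is of order $((s+\log n)/n)^{\beta/d}$. For $C^2$ manifolds with boundary, $d\ge 2$, the exponent is $2/(d+1)$. The rates are attained by a weighted relative of Delaunay outlyingness that is computed by convex programming, with constants independent of $k$. Moreover, a single score attains all of these rates up to an arbitrarily slowly diverging factor, without knowing $\beta$, $d$, $s$ or whether there is a boundary. No score can reduce this factor to a constant. Rules that label the points instead of ranking them cannot adapt to $\beta$ while avoiding false alarms.
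\end{abstract}

\emph{Running headline:} Optimal geometric outlier detection

\section{Introduction}

A point can be close to many observations and still be an outlier. If the data lie on a smooth surface, a point slightly above the surface is anomalous even when its height is far below the spacing of the sample. Its distances to its neighbours are ordinary. What gives it away is that the neighbours are all on one side of it.

\citet{heikkila} proposed to capture directional information, without a model or a tuning parameter, by the geometric mean of the lengths of the Delaunay edges at a point. He proved that this score eventually separates a fixed finite set of outliers from a sample on a strictly convex body. Three questions arise for data of more complicated shape. How close to the data can outliers be and still be ranked first? How does the answer depend on their number? Can one score perform nearly optimally when the geometry and the number of outliers are both unknown?

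In this paper we answer these questions for data with a density bounded above and below on a compact $d$-dimensional manifold. Suppose that there are $n$ regular observations and at most $s$ arbitrary outliers, $2\le s\le n/20$, and put $\nu_s=(s+\log n)/n$. The optimal separation distance is of order $\nu_s^{\beta/d}$ for $C^\beta$ manifolds without boundary, $\beta\geq 2$, and $\nu_s^{2/(d+1)}$ for $C^2$ manifolds with boundary, $d\geq 2$ (Theorems \ref{thm:upper} and \ref{thm:lower}). Our main result, Theorem \ref{thm:adaptive}, gives one score that attains all these rates at once, up to any prescribed diverging factor such as $\log\log n$. Theorem \ref{thm:price} shows that some diverging factor is necessary. It also shows that adaptation to smoothness is lost if the ranking has to be turned into labels without false alarms. Thus a score can achieve something that a list of flagged points cannot.

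The closest guarantee for outlyingness scores that we know is due to \citet{gu}. It concerns nearest neighbour scores under Huber contamination and requires a separation at least of order $(s/n)^{1/d}$. Faster rates are known for estimating the manifold in Hausdorff distance. For $C^2$ manifolds without boundary the rate is $(\log n/n)^{2/d}$ \citep{genovese,kim}. It is attained adaptively by \citet{divol}, and in the presence of uniformly distributed outliers by \citet{genovese} and \citet{al18}. For the same manifolds, \citet{ak} allow adversarial errors in statistical queries. Without outliers, \citet{al19} obtain $(\log n/n)^{\beta/d}$ by a nonconvex local polynomial fit with known $d$ and known integer $\beta$, and \citet{aal} obtain $(\log n/n)^{2/(d+1)}$ when there is a boundary. As a by-product, we extend these last two rates to adversarial outliers.

Our score has several known ingredients. Reconstructing a point from its neighbours is the idea of locally linear embedding \citep{lle}. With a quadratic locality penalty, such reconstructions select Delaunay simplices \citep{mueller}. Capped weights come from the distance to a measure \citep{dtm}, polynomial reproduction with a weighted $\ell_1$ objective from numerical analysis \citep{wendland,davydov}, and peeling from the core decomposition of a graph \citep{matula,batagelj}. Testing on a grid of scales is in the spirit of \citet{lepski}. The step that combines them is a maximum principle, Lemma \ref{lem:max}: outliers cannot conceal the one among them that is farthest from the support.

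Section \ref{sec:score} defines the scores and Section \ref{sec:theory} states their properties. Section \ref{sec:examples} contains examples, and Section \ref{sec:discussion} discusses what remains open. The proofs are collected in the Appendix.

\section{Balanced outlyingness}\label{sec:score}

Let $Y\subset\R^k$ be a data set of $N$ points. Repeated points are counted separately throughout. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for that of a tensor, and all balls are closed. For a real number $\beta\ge2$, called the order, put $\ell=\lceil\beta\rceil-1$.

\begin{definition}
Let $A$ be a finite set of points and $m$ a positive integer. Real weights $(w_y)_{y\in A}$ are admissible if
\[
\sum_y w_y=1,\qquad \sum_y|w_y|\le2,\qquad \max_y|w_y|\le\frac1m,
\]
and, in the case $\beta=2$, all of them are nonnegative. Their cost at $x\in\R^k$ is
\[
\cost_\beta(x,w)=\sum_{y}|w_y|\,|y-x|^\beta+\sum_{j=1}^{\ell}\Big\|\sum_y w_y(y-x)^{\otimes j}\Big\|.
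\]
The imbalance $S^\beta_m(x,A)$ is the least cost at $x$ of admissible weights on $A$. It is $+\infty$ if $|A|<m$.
\end{definition}

The first term asks for weights close to $x$, and the second asks them to balance around $x$. For $\beta=2$ the optimal weights live on Delaunay edges, in the following sense.

\begin{lemma}\label{lem:delaunay}
Let $|A|\ge m$, and let $D_m(o)$ be the mean squared distance from $o\in\R^k$ to its $m$ nearest points in $A$. Then
\[
S_m^2(x,A)=\max_{|o-x|\le1/2}\big\{D_m(o)-|o-x|^2\big\}.
\]
If $y\ne x$ has positive weight in a minimizer, then some sphere through $x$ and $y$ has fewer than $m$ points of $A$ strictly inside it.
\end{lemma}

\noindent
For $m=1$ and $A=Y\setminus\{x\}$, the imbalance is therefore a weighted mean of the squared lengths of the Delaunay edges at $x$, plus the length of the weighted mean edge vector.

The cap $1/m$ limits the weight of a small group of outliers, but this is not enough. A small weight on an outlier farther out can balance an outlier closer in. We therefore require that the points used for balancing are balanced themselves.

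\begin{definition}
The balanced outlyingness of $x\in\R^k$ with respect to $Y$ is
\[
\sigma^\beta_m(x)=\min_{A\subset Y}\ \max_{y\in A\cup\{x\}}S^\beta_m(y,A).
\]
\end{definition}

Only $N$ of the subsets need to be examined.

\begin{lemma}\label{lem:peel}
Put $A_1=Y$. For $i=1,\dots,N$, let $y_i$ maximize $S_m^\beta(\cdot,A_i)$ over $A_i$, let $r_i$ be the maximum, and put $A_{i+1}=A_i\setminus\{y_i\}$. Then
\[
\sigma_m^\beta(x)=\min_{1\le i\le N}\max\big\{r_i,\,S_m^\beta(x,A_i)\big\}.
\]
\end{lemma}

\noindent
The tensors never have to be formed, because
\[
\Big\|\sum_y w_y(y-x)^{\otimes j}\Big\|^2=\sum_{y,y'}w_yw_{y'}\langle y-x,y'-x\rangle^j .
\]
Hence the scores of all data points are obtained from $O(N^2)$ second-order cone programs. Their size is polynomial in $N$ and $\ell$, and they depend on the data only through the pairwise distances.

Finally, we remove $\beta$ and $m$. For each $y\in Y$, take the radius of the smallest ball centred at $y$ that contains $m$ points of $Y$. Let $h_m$ be the $\lceil N/2\rceil$-th smallest of these radii. Fix once and for all a sequence $\lambda_N\to\infty$, for instance $\lambda_N=\log\log N$.

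\begin{definition}\label{def:adaptive}
Let $\Gamma=\{i/\lceil\log N\rceil: i=1,\dots,\lceil\log N\rceil^2\}$. A point $x$ fails at $\gamma\in\Gamma$ if
\[
\sigma_m^{\max\{2,\gamma\}}(x)>\lambda_N\,h_m^\gamma
\quad\text{for some integer } m\in[\log N,\,N/2].
\]
The adaptive outlyingness $\sigma^*(x)$ is $1/\gamma$ for the smallest $\gamma$ at which $x$ fails. It is $0$ if $x$ never fails.
\end{definition}

\noindent
Thus a point is ranked by the order of accuracy at which it stops fitting the sample.

\section{Optimality properties}\label{sec:theory}

Let $X_1,\dots,X_n$, $n\ge2$, be independent with law $P$, and let $K$ be the support of $P$. We observe the unlabelled set $Y=U_n\cup F$. Here $U_n=\{X_1,\dots,X_n\}$, and the finite set of outliers $F$ may depend on $U_n$ in any way. We write
\[
\nu_m=\frac{m+\log n}{n}.
\]

\begin{definition}\label{def:class}
Let $p$ be a positive integer and $L\ge2$. The class $\cP_\beta(p,L)$ consists of the laws $P$ with $\mathrm{Diam}(K)\le L$ that satisfy the following conditions.

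For $\beta=2$:
\begin{itemize}
\item[(A1)] If $z$ is a nearest point of $K$ to $x\in\R^k$, then $\langle x-z,y-z\rangle\le L|x-z||y-z|^2$ for all $y\in K$.
\item[(A2)] For every $z\in K$ and $0<h\le1/L$ there are orthonormal vectors $e_1,\dots,e_j$, $0\le j\le p$, with span $E$, such that for every $\varepsilon\in\{-1,1\}^j$ the set
\[
\big\{y\in K: |y-z|\le Lh,\ \dist(y-z,E)\le Lh^2,\ \varepsilon_i\langle y-z,e_i\rangle\ge0\ \forall i\big\}
\]
has probability at least $h^p/L$.
\end{itemize}

For $\beta>2$, the set $K$ is a $p$-dimensional $C^1$ submanifold without boundary. At every $z\in K$, with $\pi$ the orthogonal projection onto the tangent space $T$:
\begin{itemize}
\item[(B1)] There is a polynomial $Q(v)=\sum_{j=2}^\ell Q_jv^{\otimes j}$, with linear maps $Q_j:T^{\otimes j}\to T^\perp$ of norm at most $L$, such that for all $y\in K$,
\[
|y-z-v-Q(v)|\le L|y-z|^\beta,\qquad\text{where } v=\pi(y-z).
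\]
\item[(B2)] For $0<h\le1/L$ and every Borel set $B\subset\{v\in T:|v|\le h\}$,
\[
P\{y:|y-z|\le2h,\ \pi(y-z)\in B\}\ge\mathrm{vol}(B)/L.
\]
\end{itemize}
\end{definition}

Condition (A1) holds whenever $K$ has reach at least $1/(2L)$, that is, whenever every point closer than $1/(2L)$ to $K$ has a unique nearest point in $K$ \citep[Theorems 4.8 and 4.18]{federer}. The definition covers the following models.

\begin{enumerate}
\item A density bounded below on a compact $C^\beta$ manifold of dimension $d$ without boundary gives $p=d$. Here $C^\beta$ means that the derivatives of order $\ell$ are H\"older continuous with exponent $\beta-\ell$. Near $z$, the conditions follow by Taylor expansion of the manifold as a graph over $T$, with $E=T$. For $y$ far from $z$ they hold after enlarging $L$.
\item A density bounded below on a compact $C^2$ manifold of dimension $d$ with boundary gives $\beta=2$ and $p=d+1$. In a chart on a half-space, take boxes with $d-1$ sides of order $h$ parallel to the boundary and one inward side of order $h^2$. Their images verify (A2), with $E$ the image of the first $d-1$ directions.
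\item A support of positive reach whose balls of radius $r\le1$ have probability at least a constant times $r^d$ gives $\beta=2$ and $p=2d$, with $j=0$ in (A2). This includes a density bounded below on any $d$-dimensional convex body.
\end{enumerate}
In the first two models, $L$ is uniform over families with uniform bounds on the diameter, the charts and the density.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$, $L$ and an upper bound for $\beta$. They never depend on $k$.

In the next two lemmas and in Theorem \ref{thm:upper} we also allow measurement error: each point of $U_n$ may be moved arbitrarily by a distance at most $\eta\in[0,1]$. Elsewhere $\eta=0$.

\begin{lemma}\label{lem:inlier}
Let $P\in\cP_\beta(p,L)$. With probability at least $1-n^{-2}$,
\[
S_m^\beta(x,U_n)\le C(\nu_m^{\beta/p}+\eta)
\]
for all $1\le m\le n$ and all $x$ with $\dist(x,K)\le\eta$.
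\end{lemma}

\begin{lemma}\label{lem:max}
Let $P\in\cP_\beta(p,L)$ and $R\in(0,\infty]$. Suppose that no ball of radius $R$ contains more than $m/8$ points of $F$; for $R=\infty$ this means $|F|\le m/8$. Then every $x$ with $\dist(x,K)\ge16\eta$ satisfies
\[
\sigma_m^\beta(x)\ge c\min\{\dist(x,K),R^\beta\}.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $P\in\cP_\beta(p,L)$, let $0\le s\le n/8$ be an integer and put $m=\max\{1,8s\}$. With probability at least $1-n^{-2}$, the following hold for every $F$ with $|F|\le s$ and for $r=C_1(\nu_s^{\beta/p}+\eta)$.
\begin{itemize}
\item[(a)] If $x\in U_n$ and $\dist(y,K)\ge C_2r$, then $\sigma_m^\beta(x)\le r<\sigma_m^\beta(y)$.
\item[(b)] The set $\{x\in\R^k:\sigma_m^\beta(x)\le r\}$ contains $K$ and lies within distance $C_2r$ of $K$.
\end{itemize}
The constants $C_1,C_2$ depend only on $\beta$, $p$ and $L$.
\end{theorem}

For the adaptive score we assume in addition that the data have a single dimension $d$:
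\begin{equation}\label{eq:regular}
r^d/L\le P(B(z,r))\le Lr^d\qquad\text{for all }z\in K,\ 0<r\le1 .
\end{equation}
Here $1\le d\le p$, and $d=p$ if $\beta>2$. For manifolds and convex bodies this holds when the density is bounded above and below.

\begin{lemma}\label{lem:scale}
Let $P\in\cP_\beta(p,L)$ satisfy \eqref{eq:regular}, and let $n\geq e^4$. With probability at least $1-n^{-2}$,
\[
c(m/n)^{1/d}\le h_m\le C(m/n)^{1/d}
\]
for all $F$ with $|F|\le n/20$ and all integers $m\in[\log n,n]$.
\end{lemma}

\begin{theorem}\label{thm:adaptive}
Let $\beta\ge2$, and let $P\in\cP_\beta(p,L)$ satisfy \eqref{eq:regular}. There is $n_0$, depending only on $\beta,p,L$ and the sequence $(\lambda_N)$, such that for $n\ge n_0$ the following holds with probability at least $1-1/n$. For every integer $0\le s\le n/20$ and every $F$ with $|F|\le s$,
\[
\sigma^*(x)<\sigma^*(y)\qquad\text{whenever }x\in K\text{ and }\dist(y,K)\ge C\lambda_N\,\nu_s^{\beta/p}.
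\]
\end{theorem}

We now turn to lower bounds. A score is any measurable rule $\mathcal O$ that assigns real numbers to the points of an unlabelled data set.

\begin{definition}
The separation distance $r_{\mathcal O}(\cP,n,s)$ of a score $\mathcal O$ over a class $\cP$ is the infimum of the $r>0$ with the following property. For every $P\in\cP$ and every way of choosing at most $s$ outliers, possibly at random, the event
\[
\mathcal O(x)<\mathcal O(y)\quad\text{for all }x\in U_n\text{ and all }y\in F\text{ with }\dist(y,K)\ge r
\]
has probability at least $3/4$.
\end{definition}

Let $\cM_\beta(d,L)$ consist of the laws in $\cP_\beta(d,L)$ that satisfy \eqref{eq:regular} and whose support is a $d$-dimensional $C^\beta$ manifold without boundary. Let $\cM^\partial(d,L)$ consist of the laws in $\cP_2(d+1,L)$ that satisfy \eqref{eq:regular} and whose support is a $d$-dimensional $C^2$ manifold with boundary.

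\begin{theorem}\label{thm:lower}
There are $L_0$, $n_0$ and $c>0$, depending only on $\beta$ and $d$, such that for $L\ge L_0$, $n\ge n_0$, $2\le s\le n$ and every score $\mathcal O$,
\begin{align*}
r_{\mathcal O}(\cM_\beta(d,L),n,s)&\ge c\,\nu_s^{\beta/d}&&\text{if }k>d\ge1,\\
r_{\mathcal O}(\cM^\partial(d,L),n,s)&\ge c\,\nu_s^{2/(d+1)}&&\text{if }k\ge d\ge2.
\end{align*}
\end{theorem}

\noindent
The score may depend on all the parameters here. Theorem \ref{thm:upper} is therefore sharp on these classes for $2\le s\le n/8$ and $\eta=0$, including the logarithm. The last theorem concerns the factor $\lambda_N$ in Theorem \ref{thm:adaptive}.

\begin{theorem}\label{thm:price}
Let $2\le\beta<\beta'$, $k>d$ and $L\ge L_0$, and put $s_n=\lfloor\sqrt n\rfloor$.
\begin{itemize}
\item[(a)] Suppose that a score satisfies $r_{\mathcal O}(\cM_\beta(d,L),n,s)\le C_0\nu_s^{\beta/d}$ for some constant $C_0$, all large $n$ and all $s\le s_n$. Then there are $L'$ and $c>0$ such that, for infinitely many $n$,
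\[
r_{\mathcal O}(\cM_{\beta'}(d,L'),n,s_n)\ge c\,n^{-\beta/(2d)}.
\]
\item[(b)] Consider a rule that flags a subset of the data. Suppose that for all large $n$, all $P\in\cM_\beta(d,L)$ and all choices of at most $s_n$ outliers, it flags no point of $U_n$ with probability at least $3/4$. Then there is $c>0$ with the following property. For infinitely many $n$, one can add at most $s_n$ outliers to a uniform sample from the sphere $\mathbb S^d$ so that, with probability at least $2/3$, an outlier at distance at least $c\,n^{-\beta/(2d)}$ from the sphere is not flagged.
\end{itemize}
\end{theorem}

\noindent
With $s_n$ outliers, the optimal distance for smoothness $\beta'$ is of order $n^{-\beta'/(2d)}$, for labelling as well as for ranking, by Theorem \ref{thm:upper}(a). A score that is within a constant of the optimum at one smoothness thus loses a power of $n$ at every higher smoothness. By Theorem \ref{thm:adaptive}, conceding any diverging factor avoids this loss. By part (b), labelling rules have no such remedy.

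\section{Examples}\label{sec:examples}

\subsection{A spherical shell}

\citet{heikkila} simulated a distribution with uniform radius and uniform direction on the shell $\{x\in\R^k:0.7\le|x|\le1.1\}$, together with one outlier at the origin. The shell is not convex, so his consistency theorem does not cover it. The law belongs to $\cM^\partial(k,L)$ for a suitable $L$. By Theorem \ref{thm:adaptive}, $\sigma^*$ ranks the origin first with probability tending to one. The same holds for an outlier at distance $C\lambda_N(\log n/n)^{2/(k+1)}$ from the shell. For $k\ge2$ and $\lambda_N=\log\log N$, this is polynomially smaller than the spacing $n^{-1/k}$ of the sample.

\subsection{A circle}

Let $P$ have densities $a$ and $b$, $0<a<b$, on the two halves of a circle, and let there be one outlier. Suppose that $m/\log n\to\infty$ and $m/n\to0$. The distance to the $m$-th nearest observation is $(1+o_P(1))m/(2an)$ in the middle of the sparse half and $(1+o_P(1))m/(2bn)$ in the middle of the dense half. By the triangle inequality, this distance fails to rank first an outlier placed a small multiple of $m/n$ away from the middle of the dense half. Theorem \ref{thm:adaptive} applies with every $\beta$. Hence, for every fixed $q$, the score $\sigma^*$ with $\lambda_N=\log\log N$ ranks first an outlier at distance $n^{-q}$, with probability tending to one.

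\subsection{Scattered outliers}

Lemma \ref{lem:max} only restricts the local concentration of outliers, so they may form the majority of the data. Let $P\in\cP_\beta(p,L)$ with $k>p$ fixed. Let $F$ consist of at most $\kappa n$ independent points with densities at most $\kappa$ on $\R^k$, for any constant $\kappa$. Take $m=\lceil\log n\rceil$ and $R=C\nu_m^{1/p}$ with $C$ large. Some ball of radius $R$ contains more than $2p$ outliers with probability $O(n(nR^k)^{2p})$, which tends to zero. By Lemmas \ref{lem:inlier} and \ref{lem:max}, $\sigma_m^\beta$ then separates at a distance of order $(\log n/n)^{\beta/p}$.

\section{Discussion}\label{sec:discussion}

For manifolds with densities bounded above and below, we have found the optimal separation distance in two cases: every smoothness $\beta\geq2$ without boundary, and smoothness two with boundary. We have also found the price of not knowing the smoothness. It is an arbitrarily slowly diverging factor for ranking, and it can be a power of $n$ for labelling. The latter resembles the failure of adaptation for confidence intervals \citep{low}. Limits to joint adaptation to smoothness and contamination are also known in density estimation \citep{liu}.

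Several questions remain. Our scores do not exploit boundaries smoother than $C^2$. Measurement error is treated only in Theorem \ref{thm:upper} and its lemmas, and only in the worst case. The constants may grow quickly with $d$ and $\beta$, and they depend on the unit of length through $L$. Finally, a direct evaluation of $\sigma^*$ takes $O(N^3\log^2N)$ convex programs. We have not studied faster implementations or behaviour in small samples.

\section*{Appendix: Proofs}

We begin with two consequences of Definition \ref{def:class}. The first provides a polynomial that exposes a point outside the support.

\begin{lemma}\label{lem:poly}
Let $P\in\cP_\beta(p,L)$ and $t=\dist(x,K)>0$. There is a polynomial
\[
g(y)=t+\sum_{j=1}^\ell\langle G_j,(y-x)^{\otimes j}\rangle,\qquad\|G_j\|\le L,
\]
such that every $y$ with $\dist(y,K)\le t$ satisfies
\[
g(y)\le2\dist(y,K)+C(|y-x|^\beta+t^\beta).
\]
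If $\beta>2$, the same bound holds for $|g(y)|$.
\end{lemma}

\begin{proof}
Let $z$ and $y'$ be nearest points of $K$ to $x$ and $y$, respectively. Put $u=(x-z)/t$ and $\rho=|y-x|+2t$. The segment from $y$ to $y'$ lies in $B(z,\rho)$.

If $\beta=2$, take $g(y)=\langle u,y-z\rangle=t+\langle u,y-x\rangle$. By (A1), $g(y)\le|y-y'|+L\rho^2$.

If $\beta>2$, then $u$ is orthogonal to the tangent space at $z$, so $\pi(y-z)=\pi(y-x)$. Therefore
\[
g(y)=\big\langle u,\,y-z-Q(\pi(y-z))\big\rangle
\]
has the required form, and $|g(y')|\le L\rho^\beta$ by (B1). On $B(z,\rho)$,
\[
|\nabla g|\le1+L\sum_{j=2}^\ell j\rho^{j-1}\le2+C\rho^{\beta-1}.
\]
For the second inequality, note that the middle expression is at most $2$ if $\rho\le1/(L\ell^2)$, and that otherwise $\rho^{j-1}\le C\rho^{\beta-1}$. Since $|y-y'|\le t\le\rho$, we get $|g(y)|\le2|y-y'|+C\rho^\beta$.
\end{proof}

\begin{lemma}\label{lem:nested}
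There is $L'=L'(\beta,p,L)$ such that $\cP_\beta(p,L)\subset\cP_\gamma(p,L')$ for all $\gamma\in[2,\beta]$.
\end{lemma}

\begin{proof}
We may assume $\beta>2$. Delete from $Q$ the terms of degree at least $\gamma$. Since $|y-z|\le L$ on $K$, the error in (B1) is then at most $C|y-z|^\gamma$. This settles $\gamma>2$. For $\gamma=2$ it gives $\dist(y-z,T)\le C|y-z|^2$. This implies (A1), because $x-z\perp T$. It also implies (A2) with $E=T$, by (B2) applied to the orthants of the ball of radius $h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:delaunay}]
Any vector $v$ satisfies $|v|=\max_{|o-x|\le1/2}2\langle x-o,v\rangle$. Hence
\[
\cost_2(x,w)=\max_{|o-x|\le1/2}\Big\{\sum_yw_y|y-o|^2-|o-x|^2\Big\}.
\]
The expression in braces is affine in $w$ and, since $\sum w_y=1$, affine in $o$. The minimax theorem gives the formula, because the minimum of $\sum w_y|y-o|^2$ over admissible weights is $D_m(o)$.

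Let $w$ and $o$ be optimal, and let $B$ be the smallest ball centred at $o$ that contains $m$ points of $A$. Its interior contains fewer than $m$ points. Since $(w,o)$ is a saddle point, $w$ minimizes $\sum w_y|y-o|^2$, and so it vanishes outside $B$. Also $x\in B$, because $D_m(o)-|o-x|^2\ge0$. Let $w_y>0$, $y\neq x$. Shrink $B$ about its centre until one of $x,y$ is on the boundary. Then shrink it towards that point until the other one is on the boundary as well. This gives the required sphere.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:peel}]
Each $A_i$ competes in the definition of $\sigma_m^\beta(x)$, which gives one inequality. Conversely, take a nonempty $A\subset Y$ and let $i$ be the first index with $y_i\in A$. Then $A\subset A_i$. Enlarging a set cannot increase the imbalance, so $r_i\le S_m^\beta(y_i,A)$ and $S_m^\beta(x,A_i)\le S_m^\beta(x,A)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inlier}]
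We first show the following, for a constant $h_0>0$. For each $z\in K$ and $h\le h_0$ there are at most $C$ subsets of $K$, called cells, each of probability at least $ch^p$. If every cell contains at least $2m$ of the $X_i$, then some admissible weights on the $X_i$ satisfy
\begin{equation}\label{eq:local}
\cost_\beta(z,w)\le Ch^\beta .
\end{equation}

For $\beta=2$, the cells are the sets in (A2). Choose $m$ observations in the cell with signs $\varepsilon$, and let $w^\varepsilon$ be uniform on them. Let $b_\varepsilon$ be the projection of $\sum w^\varepsilon_y(y-z)$ onto $E$. It lies in the closed orthant with signs $\varepsilon$. No vector has a positive inner product with every $b_\varepsilon$, as one sees from the orthant opposite to that vector. Hence $0$ is a convex combination of the $b_\varepsilon$. The same combination of the $w^\varepsilon$ is admissible and has cost at most $L^2h^2+Lh^2$.

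For $\beta>2$, identify $T$ with $\R^p$. Let $\Pi$ be the space of polynomials of degree at most $\ell$ in each variable. Interpolation from $\Pi$ on the grid $\{0,\dots,\ell\}^p$ has a unique solution. So, if the points $v_\alpha$ are close to the grid points $\alpha$, there are unique numbers $a_\alpha$ with
\begin{equation}\label{eq:reproduce}
\sum_\alpha a_\alpha q(v_\alpha)=q(0)\qquad\text{for all }q\in\Pi ,
\end{equation}
and they depend continuously on the $v_\alpha$. When $v_\alpha=\alpha$ for all $\alpha$, we have $a_0=1$ and the others vanish. Thus there is $\delta=\delta(p,\ell)\in(0,1/2)$ such that \eqref{eq:reproduce} has a solution with $\sum|a_\alpha|\le2$ whenever $v_\alpha\in\alpha+[-\delta,\delta]^p$ for all $\alpha$. This remains true if all the cubes are dilated by $h$.

Take as cells the disjoint sets
\[
\big\{y\in K:|y-z|\le2(\ell+1)\sqrt p\,h,\ \ \pi(y-z)\in h\alpha+[-\delta h,\delta h]^p\big\}.
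\]
By (B2), each has probability at least $ch^p$ if $h_0$ is small. Form $2m$ disjoint groups of observations, each with one point from every cell. Solve \eqref{eq:reproduce} for the projections of each group, and average the $2m$ solutions. The resulting weights satisfy $\sum w_y=1$, $\sum|w_y|\le2$ and $|w_y|\le1/m$, and they also satisfy \eqref{eq:reproduce}.

For $y$ in a cell and $v=\pi(y-z)$, condition (B1) gives $y-z=v+Q(v)+O(h^\beta)$. Take the $j$-th tensor power. The terms of degree at least $\ell+1$ in $v$ are $O(h^\beta)$, since $\ell+1\ge\beta$. Hence
\[
(y-z)^{\otimes j}=q_j(v)+O(h^\beta),
\]
where $q_j$ is a tensor-valued polynomial of degree at most $\ell$ with $q_j(0)=0$. The implied constants do not depend on $k$, because the norm of a tensor product is the product of the norms. The weights annihilate $q_j$, and \eqref{eq:local} follows.

Next, let $K_n\subset K$ be a maximal set with mutual distances greater than $n^{-\beta}$. By (A2) or (B2), the disjoint balls of radius $n^{-\beta}/2$ about its points have probability at least $cn^{-\beta p}$ each. So $|K_n|\le Cn^{\beta p}$. For $1\le m\le n$, put $h=(M\nu_m)^{1/p}$, where $M$ is a large constant.

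If $h\le h_0$, the expected number of observations in a cell is at least $cM(m+\log n)\geq 4m$. By Chernoff's bound, the cell contains fewer than $2m$ of them with probability at most $n^{-cM/8}$. For large $M$, a union bound shows that with probability at least $1-n^{-2}$, the bound \eqref{eq:local} can be met for all such $m$ and all $z\in K_n$. If $h>h_0$, the uniform weights $1/n$ satisfy \eqref{eq:local}, because $\mathrm{Diam}(K)\le L$.

Finally, let $\dist(x,K)\le\eta$ and choose $z\in K_n$ within $\eta+n^{-\beta}$ of $x$. Use the weights constructed for $z$ on the moved observations. Each vector $y-z$ is then replaced by a vector within $2\eta+n^{-\beta}$ of it. The maps $v\mapsto|v|^\beta$ and $v\mapsto v^{\otimes j}$ are Lipschitz on bounded sets, and $\sum|w_y|\le2$. So the cost grows by at most $C(\eta+n^{-\beta})$. Since $n^{-\beta}\le\nu_m^{\beta/p}$, the lemma follows.
\end{proof}

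\begin{proof}[Proof of Lemma \ref{lem:max}]
Put $r=\sigma_m^\beta(x)$. We may assume that $x\notin K$, that $r$ is finite and that $r\le R^\beta/8$. Let $A$ attain the minimum in the definition of $\sigma_m^\beta(x)$. Let $x^*$ be a point of $A\cup\{x\}$ farthest from $K$, and put $t=\dist(x^*,K)$. Then $t\ge\dist(x,K)\ge16\eta$, and it suffices to show that $t\le Cr$.

There are admissible weights $w$ on $A$ with $\cost_\beta(x^*,w)\le r$. The outliers in $B(x^*,R)$ have total absolute weight at most $1/8$. The points outside this ball have total absolute weight at most $r/R^\beta\le1/8$. Hence
\[
\sum_{y\in A\cap F}|w_y|\le\frac14,\qquad\sum_{y\in A\cap U_n}|w_y|\ge\frac34 .
\]
Every point of $U_n$ is at distance at least $t-\eta\ge t/2$ from $x^*$. The first term of the cost therefore gives $t^\beta\le Cr$.

Let $g$ be the polynomial of Lemma \ref{lem:poly} at $x^*$. The second term of the cost gives
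\[
\sum_yw_yg(y)\ge t-Lr .
\]
By the choice of $x^*$, every $y\in A$ has $\dist(y,K)\le t$, so the upper bound of Lemma \ref{lem:poly} applies to it. For $\beta=2$ the weights are nonnegative, and for $\beta>2$ the bound is two-sided. In both cases
\[
\sum_yw_yg(y)\le2\sum_y|w_y|\dist(y,K)+C(r+2t^\beta)\le2\Big(\frac t4+2\eta\Big)+Cr\le\frac{3t}4+Cr .
\]
Comparing the two inequalities gives $t\le Cr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $A=U_n$ in the definition of balanced outlyingness. On the event of Lemma \ref{lem:inlier}, for every $F$ and every $m\le n$,
\begin{equation}\label{eq:inlier}
\sigma_m^\beta(x)\le C(\nu_m^{\beta/p}+\eta)\qquad\text{if }\dist(x,K)\le\eta .
\end{equation}
For $m=\max\{1,8s\}$ we have $\nu_m\le8\nu_s$, so the right side is at most $r$ if $C_1\ge1$ is large. By Lemma \ref{lem:max} with $R=\infty$, if $C_2\ge16$ is large, then $\dist(y,K)\ge C_2r$ implies $\sigma_m^\beta(y)>r$. Both claims follow.
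\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
Fix $i$ and $m$, and condition on $X_i$. Let $\rho_+=(Mm/n)^{1/d}$ with $M$ large. If $\rho_+\le1$, then \eqref{eq:regular} and Chernoff's bound show that $B(X_i,\rho_+)$ contains $m$ points of $U_n$, except with probability at most $n^{-5}$. If $\rho_+>1$, then $B(X_i,L\rho_+)$ contains all of $U_n$.

Let $\rho_-=\frac12(am/(Ln))^{1/d}$ with $a>0$ small. The ball $B(X_i,2\rho_-)$ has probability at most $am/n$. So it contains $m/4$ or more other points of $U_n$ with probability at most $(4ea)^{m/4}\le n^{-5}$. With probability at least $1-n^{-2}$, none of these exceptional events occurs for any $i$ and $m$.

The points of $U_n$ form more than half of $Y$, so $h_m\le L\rho_+$. Since $m\geq 4$, every ball of radius $\rho_-$ contains fewer than $m/2$ points of $U_n$. If $x\in U_n$ has $m$ points of $Y$ within $\rho_-$, it therefore has more than $m/2$ outliers within $\rho_-$. But there are at most $|F|m/2$ pairs in $U_n\times F$ at distance at most $\rho_-$. So there are at most $|F|$ such $x$. In total, at most $2|F|<N/2$ of the radii defining $h_m$ are at most $\rho_-$, and thus $h_m>\rho_-$.
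\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
Since $n\le N\le21n/20$, there are at most two possibilities for the grid $\Gamma$. Together they contain $O(\log n)$ orders in $[2,\beta]$, and for large $n$ both contain the order $2$. By Lemma \ref{lem:nested}, Lemmas \ref{lem:inlier} and \ref{lem:max} apply at all these orders with common constants. Hence, for large $n$, with probability at least $1-1/n$, the bound \eqref{eq:inlier} holds at all these orders and the conclusion of Lemma \ref{lem:scale} holds too. We work on this event. Every $m$ in Definition \ref{def:adaptive} satisfies $\log n\le m\le n$, and so $\nu_m\le2m/n$.

Let $\gamma_0$ be the largest point of $\Gamma$ not exceeding $\beta d/p$. For large $n$ it exists, and
\[
0\le\beta d/p-\gamma_0\le1/\log n .
\]

Let $x\in K$ and let $\gamma\in\Gamma$, $\gamma\le\gamma_0$. If $\gamma\le2$, then $\gamma/d\le2/p$: this follows from $\gamma\le 2d/p$ when $\beta=2$, and from $p=d$ when $\beta>2$. If $\gamma>2$, then necessarily $\beta>2$, $p=d$ and $\gamma\le\beta$. In all cases, \eqref{eq:inlier} and Lemma \ref{lem:scale} give
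\[
\sigma_m^{\max\{2,\gamma\}}(x)\le C(m/n)^{\gamma/d}\le C'h_m^\gamma
\]
for every $m$ in Definition \ref{def:adaptive}. For large $n$ we have $\lambda_N\ge C'$. Then $x$ fails at no $\gamma\le\gamma_0$, and so $\sigma^*(x)<1/\gamma_0$.

Now take $m=8s+\lceil\log N\rceil$. For large $n$ we have $m\le N/2$ and $m/n\le8\nu_s$. By Lemma \ref{lem:scale},
\[
h_m^{\gamma_0}\le C(m/n)^{\gamma_0/d}\le C(m/n)^{\beta/p}\,n^{1/(d\log n)}\le C''\nu_s^{\beta/p}.
\]
By Lemma \ref{lem:max}, $\sigma_m^{\max\{2,\gamma_0\}}(y)\ge c\dist(y,K)$ for every $y$. So $y$ fails at $\gamma_0$ once $\dist(y,K)\ge(2C''/c)\lambda_N\nu_s^{\beta/p}$. In that case $\sigma^*(y)\ge1/\gamma_0$.
\end{proof}

The remaining proofs use bumps on a sphere, as in the lower bounds of \citet{kim} and \citet{divol}. They also use the standard device of making two contaminated samples identical; see \citet{chen}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
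We treat the two classes together. In the first case, let $V$ be uniform on $\mathbb S^d$, and put $b=d$ and $p=d$. In the second, let $V$ be uniform on the unit ball of $\R^d$, and put $b=d-1$, $p=d+1$ and $\beta=2$. In both cases we regard the ambient space as a subspace of $\R^k$.

For small $h$, put $r=h^\beta$ and choose $\omega_1,\dots,\omega_{2J}\in\mathbb S^b$ with mutual distances at least $2h$ and $J\ge ch^{-b}$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $\theta\in\{0,1\}^J$ and $\omega\in\mathbb S^b$, put
\[
g_\theta(\omega)=\sum_{j=1}^J\psi\big(|\omega-\omega_{2j-\theta_j}|/h\big).
\]
Thus one site in each pair $\{2j-1,2j\}$ is raised. In the two cases define, respectively,
\[
\Phi_\theta(\omega)=(1+rg_\theta(\omega))\,\omega,\qquad
\Phi_\theta(\rho\omega)=\big(\rho+(\rho-1+r)_+\,g_\theta(\omega)\big)\,\omega .
\]
Let $P_\theta$ be the law of $\Phi_\theta(V)$. Its support $K_\theta$ is the radial graph of $1+rg_\theta$ in the first case, and the domain enclosed by that graph in the second.

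The derivatives of order $i$ of $rg_\theta$ are $O(h^{\beta-i})$. So these functions are uniformly bounded in $C^\beta$ and small in $C^1$. The densities of the $P_\theta$ with respect to volume on $K_\theta$ are uniformly bounded above and below. In the second case this holds because the radial stretching factor lies between $1$ and $2$. Hence all $P_\theta$ belong to the class in question, for some $L_0=L_0(\beta,d)$.

In the first case, define the cell $Z_i$ by $|\omega-\omega_i|<h$ and its core $Z_i'$ by $|\omega-\omega_i|\le h/4$. In the second case, add the conditions $\rho>1-r$ and $\rho\ge1-r/4$, respectively. The cells are disjoint. Under the law of $V$ they have a common probability $\mu$ of order $h^p$, and the cores have a common probability $\mu'\ge c\mu$.

Suppose that $v\in Z_i'$ and that site $i$ is raised by $\theta'$ but not by $\theta$. Then
\begin{equation}\label{eq:far}
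\dist(\Phi_{\theta'}(v),K_\theta)\ge r/2 .
\end{equation}
Indeed, $|\Phi_{\theta'}(v)|\ge1+r/2$. So, for small $h$, any point closer than $r/2$ to it has norm greater than $1$ and direction within $h$ of $\omega_i$, where $g_\theta$ vanishes.

Choose $h$ so that $\mu=a\max\{s,\log n\}/n$, where the constant $a\le1/10$ is small enough for the preceding statements to hold. Then $r\ge c\nu_s^{\beta/p}$. Let $V_1,\dots,V_n$ be independent copies of $V$. Call a pair of cells good if it contains at most $s$ of these points and both of its cores are occupied. We claim that a good pair exists with probability tending to one, uniformly in $s$.

If $s\ge\log n$, the first pair will do. The number of points in it is binomial with mean at most $s/5$, and each of its cores is empty with probability at most $\exp(-cas)$.

If $2\le s<\log n$, let $G$ count the pairs that contain exactly two points, one in each core. Since $b/p\ge1/3$, we have $J\ge c(n/\log n)^{1/3}$. Therefore
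\[
\mathbb EG=Jn(n-1)\mu'^2(1-2\mu)^{n-2}\ge cJn^{-3a}\to\infty .
\]
Also, since $1-4\mu\le(1-2\mu)^2$,
\[
\mathbb E[G(G-1)]=J(J-1)\frac{n!}{(n-4)!}\,\mu'^4(1-4\mu)^{n-4}\le\frac{(\mathbb EG)^2}{(1-2\mu)^4}.
\]
Chebyshev's inequality gives $\mathbb P(G=0)\to0$, which proves the claim.

Draw $\theta$ uniformly and independently of the $V_i$, and put $X_i=\Phi_\theta(V_i)$. If there is no good pair, take $F=\varnothing$. Otherwise let $j$ be the first good pair, let $\theta'$ be $\theta$ with its $j$-th bit changed, and take
\[
F=\{\Phi_{\theta'}(V_i):V_i\in Z_{2j-1}\cup Z_{2j}\}.
\]
Then $|F|\le s$. The index $j$ depends only on the $V_i$, and exchanging $\theta$ with $\theta'$ leaves the data set $Y$ unchanged.

Choose one $V_i$ in each core of pair $j$. The raised images of both belong to $Y$. Under $\theta$, one of them is a regular observation, and by \eqref{eq:far} the other is an outlier at distance at least $r/2$ from the support. Under $\theta'$ their roles are reversed. No score orders them correctly in both cases. Averaged over $\theta$, separation at distance $r/2$ thus fails with probability at least $1/2-o(1)$. For large $n$, the failure probability exceeds $1/4$ for some fixed $\theta$.
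\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
Let $N$ be large. Use the first construction of the previous proof with a single raised cell $Z$, of probability $\mu=1/(4\sqrt N)$, and call the resulting map $\Phi$. The height $r=h^\beta$ satisfies $r/2\ge c_1N^{-\beta/(2d)}$, where $c_1>0$ depends only on $\beta$ and $d$.

Let $H_0$ be the uniform law on $\mathbb S^d\setminus Z$, let $H_1$ be the uniform law on $Z$, and let $H_2$ be the image of $H_1$ under $\Phi$. For a constant $\kappa\in(0,1]$, put
\[
P_A=(1-\mu)H_0+\mu H_2,\qquad P_B=\frac{(1-\mu)H_0+\kappa\mu H_1}{1-\mu+\kappa\mu}.
\]
As before, $P_A\in\cM_\beta(d,L_0)$. The law $P_B$ has a density between $\kappa$ and $2$ with respect to the uniform law on the sphere. So $P_B\in\cM_{\beta'}(d,L')$ for some $L'=L'(\kappa,\beta',d)$.

Draw $N$ independent points from the mixture of $H_0,H_1,H_2$ with weights proportional to $1-\mu$, $\kappa\mu$ and $\mu$. Call the points from $H_1$ flat and those from $H_2$ raised, and let $N_1$ and $N_2$ be their numbers. This data set can be read in two ways.
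\begin{itemize}
\item[(A)] Given $N_1$, it is a sample of size $N-N_1$ from $P_A$, with the flat points as outliers.
\item[(B)] Given $N_2$, it is a sample of size $N-N_2$ from $P_B$, with the raised points as outliers.
\end{itemize}
With probability tending to one,
\begin{equation}\label{eq:counts}
N_1\le\kappa\sqrt N/2,\qquad N_2\le\sqrt N/2,
\end{equation}
and there are a flat point $x$ and a raised point $y$ whose directions lie in the core of $Z$. In each reading, the corresponding bound in \eqref{eq:counts} ensures that there are at most $s_n$ outliers, where $n$ is the sample size in that reading.

The point $y$ is at distance $r$ from the sphere. The point $x$ is at distance at least $r/2$ from the support of $P_A$. Indeed, any point closer than $r/2$ to $x$ has a direction in which that support has radius $1+r$.

For (a), choose $\kappa$ with $C_0\kappa^{\beta/d}<c_1$. In reading (A), the first bound in \eqref{eq:counts} gives $\nu_{N_1}\le\kappa/\sqrt N$ for large $N$. The separation distance of $\mathcal O$ is then less than $r/2$. Hence $\mathcal O(y)<\mathcal O(x)$ with probability at least $3/4-o(1)$.

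Suppose that $r_{\mathcal O}(\cM_{\beta'}(d,L'),n,s_n)<r/2$ for all $n\in[N-\sqrt N/2,N]$. Reading (B) would then give $\mathcal O(x)<\mathcal O(y)$ with probability at least $3/4-o(1)$, which is impossible for large $N$. So for every large $N$, some $n$ in this interval has separation distance at least $r/2\ge cn^{-\beta/(2d)}$.

For (b), take $\kappa=1$, so that $P_B$ is uniform on the sphere. By reading (A), with probability at least $3/4-o(1)$ the bounds \eqref{eq:counts} hold and the point $y$ exists and is not flagged. For large $N$, this event therefore has conditional probability at least $2/3$ given some value of $N_2\le\sqrt N/2$. Reading (B) with $n=N-N_2$ gives the claim.
\end{proof}

\end{document}
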